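# FLATS NEAR A FINITE POINT SET AND THE BETA DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n=k+m$ with $k\ge1$, $m\ge2$, and let $p$ be the probability that a Beta$(k/2,m/2)$ variable exceeds $t^2$. By the argument of Frankl and Maehara (1990), fewer than $1/p$ points in the unit ball of $R^n$ always lie within distance $t$ of an $m$-dimensional flat. We show that, for $p$ below an absolute constant, (1) the same holds for $c\,km/\{p\log^5(1/p)\}$ points, and (2) it fails for some set of $C\,km\log(1/p)/p$ points. This determines asymptotically how far an $N$-point set in the ball can be from every $m$-flat, whenever $L=\log(N/km)\to\infty$. If also $L=o(\min(k,m))$, the largest squared distance is $k/n+(2+o(1))(kmL/n^3)^{1/2}$. Estimates for sets of given diameter are also obtained.

*Key words and phrases:* Beta distribution, outer radius, Kolmogorov width, Grassmannian, discrepancy.

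## 1. Introduction

Let $n=k+m$, where $k\ge1$ and $m\ge2$. An *$m$-space* is an $m$-dimensional linear subspace of $R^n$, and an *$m$-flat* is a translate of an $m$-space. Let $\theta$ be the angle between a fixed unit vector and a uniformly random $m$-space. The squared distance $\sin^2\theta$ between them has the distribution Beta$(k/2,m/2)$, with mean $k/n$ and standard deviation of order $(km/n^3)^{1/2}$. For $0<t<1$, put
$$p=\Pr(\sin\theta>t).$$

We say that a set lies *within $t$* of a flat if each of its points is at distance at most $t$ from the flat. By the union bound, any set of fewer than $1/p$ points in the unit ball lies within $t$ of an $m$-space. Frankl and Maehara (1990, Theorem 4.1 and Corollary 4.1) used this argument with $k=1$. They placed any $N$ points of the unit ball in a slab of width $2\{2\log N/(n-1)\}^{1/2}$, and any $N$-point set of diameter 1 in a slab of width $2\{\log N/(n-1)\}^{1/2}$.

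We determine how far this argument can be improved. Up to a power of $\log(1/p)$, the possible gain is $km$, the dimension of the Grassmannian of $m$-spaces. The letters $c,C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.1.** *There is an absolute constant $p_0>0$ such that the following hold whenever $k\ge1$, $m\ge2$ and $p\le p_0$.*

(1) *If*
$$N\le \frac{c\,km}{p\log^5(1/p)},$$
*then every $N$-point set in the unit ball lies within $t$ of some $m$-space.*

(2) *If*
$$N\ge \frac{C\,km\log(1/p)}{p},$$
*then some $N$-point set on the unit sphere lies within $t$ of no $m$-flat. Its squared diameter can be taken to be at most $2(1+\eta)$, where $\eta=2\{\log N/(n-1)\}^{1/2}$.*

Let $R(N)$ be the least $t$ such that every set of at most $N$ points in the unit ball lies within $t$ of an $m$-flat. In Section 7 we find $R(N)^2-k/n$ up to a factor $1+o(1)$, uniformly in $k$ and $m$, as $N/km\to\infty$. For example, if $k=m=n/2$, then
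$$R(n^2)^2\le\tfrac12+O(n^{-1/2}),\qquad R(n^3)^2=\tfrac12+(1+o(1))\{(\log n)/n\}^{1/2}.$$
The union bound gives excesses of about $\{2(\log n)/n\}^{1/2}$ and $\{3(\log n)/n\}^{1/2}$.

The case $k=1$ has been well studied. There the order of magnitude of $R(N)$ goes back to Bárány and Füredi (1988), Carl and Pajor (1988) and Gluskin (1989). Jones and McPartlon (2020) obtained the sharp leading constant. For $k=1$ and $\log(1/p)=o(n^{1/2})$, their work and the coverings of Böröczky and Wintsche (2003) give better logarithmic factors than ours.

For general $k$, the extreme point argument of Tantipongpipat *et al.* (2019) gives $R(N)^2\le\{k+(2N)^{1/2}\}/n$. This is within a bounded number of standard deviations of $k/n$ for $N=O(\min(k,m))$, whereas we allow $N=km$. The closest result is that of Jain (2026, Theorem 1.2). Given $N$ unit vectors $v_i$ in $R^{2k}$, he finds a positive semidefinite matrix $T$ of rank at most $k$ with
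$$|v_i^{\mathsf T}Tv_i-1|\le C\{\log(2+N/k^2)/k\}^{1/2}.$$
His estimate is two-sided and ours is not. However, $T$ need not be a multiple of an orthogonal projection, and the constant is not determined. We know of no earlier result giving the factor $km$, or the sharp constant, for subspaces of general dimension.

Part (2) is proved in Section 3 by a standard sampling argument. The main work is part (1), in Sections 4–6, which is an analogue of Spencer's (1985) theorem. It borrows two ideas from discrepancy theory: holding the worst constraints fixed (Lovett and Meka (2015), Jones and McPartlon (2020)), and regularizing a maximum by exponential or power functions (Pesenti and Vladu (2023)). The new difficulty is that we hold nearly $km$ constraints fixed, while $m$ of them can already block every rotation of the subspace towards a given direction. Lemma 5.1 controls this effect.

## 2. The lower tail of the beta distribution

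Put $y=1-t^2$ and $Y=\cos^2\theta$. Then $Y$ has the distribution Beta$(m/2,k/2)$, and $p=\Pr(Y<y)$. For $0<y\le m/n$, define
$$\Lambda=\Lambda(y)=\frac m2\log\frac m{ny}+\frac k2\log\frac k{n(1-y)},\qquad u=m-ny,\qquad \mu=\frac{km}n .$$
Note that $\min(k,m)/2\le\mu\le\min(k,m)$. The function $\Lambda$ is convex and decreases from $\infty$ to $0$. Also
$$\frac{d\Lambda}{dy}=-\frac u{2y(1-y)},\qquad \frac{d\Lambda}{du}=\frac{nu}{2(m-u)(k+u)}\ge\frac u{2(\mu+u)}. \tag{2.1}$$
Hence $\Lambda\ge u^2/\{4(\mu+u)\}$, which gives
$$u\le2(\mu\Lambda)^{1/2}+4\Lambda. \tag{2.2}$$

We shall use the following routine estimate.

**LEMMA 2.1.** *If $0<y\le m/n$, then $c\,e^{-\Lambda}/(1+\Lambda)\le p\le e^{-\Lambda}$.*

PROOF. Write $Y=\chi/(\chi+\chi')$, where $\chi,\chi'$ are independent chi-square variables with $m$ and $k$ degrees of freedom. With $\lambda=u/\{2ny(1-y)\}$,
$$p\le E\,e^{\lambda\{y\chi'-(1-y)\chi\}}=(1-2\lambda y)^{-k/2}\{1+2\lambda(1-y)\}^{-m/2}=e^{-\Lambda}.$$

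The density of $Y$ at $y$ is $Ke^{-\Lambda(y)}/\{y(1-y)\}$, where
$$K=(m/n)^{m/2}(k/n)^{k/2}/B(m/2,k/2)\ge c\mu^{1/2}$$
by Stirling's formula. Take $\Lambda$ as the variable of integration. By (2.1) the integrand becomes $(2K/u)e^{-\Lambda}$, and by (2.2) we have $u\le C\mu^{1/2}(1+\Lambda)$. Thus $p\ge c\int_\Lambda^\infty e^{-z}(1+z)^{-1}dz$, and the lower bound follows. □

We need a second expression for $\Lambda$. Put
$$\xi=\frac12\log\frac1y,\qquad S=\frac u{1-y},\qquad g(s)=\frac12\log\Big(1+\frac k{m-s}\Big),\qquad \delta=\xi-g(0)=\frac12\log\frac m{ny}.$$
Since $m-S=ky/(1-y)$, we have $0\le S<m$ and $g(S)=\xi$. Moreover
$$\Lambda=\int_0^S\{\xi-g(s)\}\,ds, \tag{2.3}$$
because both sides vanish at $y=m/n$ and have the same derivative in $y$. As $g$ is increasing,
$$\Lambda\le S\delta,\qquad \int_r^Sg(s)\,ds\le(S-r)\xi-\Lambda+r\delta\quad(0\le r\le S). \tag{2.4}$$
Finally, $m\delta=\Lambda+(k/2)\log(1+u/k)\le\Lambda+u/2$ and $1-y\ge k/n$. Therefore
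$$m\delta\le3\Lambda+(\mu\Lambda)^{1/2},\qquad S/m\le u/\mu. \tag{2.5}$$

## 3. A random point set

We use two known facts. Let $P(z,v)$ be a polynomial of degree at most 4 in $z\in R^d$, and consider the family of sets $\{v:P(z,v)>0\}$, $z\in R^d$. First, its Vapnik–Chervonenkis dimension is at most $Cd$ (Goldberg and Jerrum (1995)). Second, it follows that for $p\le1/2$, an independent sample of size at least $Cd\,p^{-1}\log(1/p)$ meets every member of measure at least $p$, with probability at least $1/2$ (Blumer *et al.* (1989)).

PROOF OF THEOREM 1.1(2). Take $N$ independent uniform points on the unit sphere. For an $m$-flat $F$, let $G_F$ be the set of unit vectors at distance greater than $t$ from $F$.

Let $H$ be the $m$-space parallel to $F$. The projection of a uniform unit vector on $H^\perp$ has density proportional to $(1-|z|^2)^{(m-2)/2}$ on the unit ball. Since $m\ge2$, this is nonincreasing in $|z|$. So among the balls of radius $t$ in $H^\perp$, the one centered at the origin has the greatest probability. Hence $G_F$ has measure at least $p$.

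The squared distance from $v$ to $F$ can be written as $|Tv-z|^2$, with $T$ a $k\times n$ matrix and $z\in R^k$. It can also be written as $|v-z|^2-|T(v-z)|^2$, with $T$ an $m\times n$ matrix and $z\in R^n$. One of these forms has at most $3km$ parameters. Thus the sample meets every $G_F$ with probability at least $1/2$.

The assertion on the diameter is trivial if $\eta\ge1$. Otherwise, inequality (4.1) of Frankl and Maehara (1990) gives, for two sample points $v,v^*$,
$$\Pr(|\langle v,v^*\rangle|>\eta)<\frac{(1-\eta^2)^{(n-1)/2}}{\eta\{\pi(n-1)/2\}^{1/2}}<N^{-2}.$$
So with probability greater than $1/2$, all squared distances are at most $2(1+\eta)$. Some sample therefore has both properties. □

## 4. A subspace of least energy

In Sections 4 and 6, $v_1,\dots,v_N$ are unit vectors, not necessarily distinct. For an $m$-space $H$, write $v_i=v_i'+v_i''$ with $v_i'\in H$ and $v_i''\in H^\perp$, and put $f_i=f_i(H)=|v_i'|^2$. We seek $H$ with $f_i\ge y$ for all $i$.

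**LEMMA 4.1.** *Suppose that $H$ minimizes $\sum_i\varphi(f_i)$, where $\varphi$ is of class $C^2$ near each $f_i(H)$. Then for every linear map $X:H\to H^\perp$,*
$$\sum_i\Big\{\varphi'(f_i)\big(|X^{\mathsf T}v_i''|^2-|Xv_i'|^2\big)+2\varphi''(f_i)\langle v_i'',Xv_i'\rangle^2\Big\}\ge0 .$$

PROOF. Let $H_\varepsilon$ be the graph of $\varepsilon X$. Then
$$\begin{aligned}f_i(H_\varepsilon)&=(v_i'+\varepsilon X^{\mathsf T}v_i'')^{\mathsf T}(I+\varepsilon^2X^{\mathsf T}X)^{-1}(v_i'+\varepsilon X^{\mathsf T}v_i'')\\&=f_i+2\varepsilon\langle v_i'',Xv_i'\rangle+\varepsilon^2\big(|X^{\mathsf T}v_i''|^2-|Xv_i'|^2\big)+O(\varepsilon^3).\end{aligned}$$
The sum in the lemma is the coefficient of $\varepsilon^2$ in $\sum_i\varphi(f_i(H_\varepsilon))$. □

The next lemma handles small $m$. It is in the spirit of the extremal proofs of plank theorems (e.g., Ortega-Moreno (2021)).

**LEMMA 4.2.** *If $0<y<m/n$ and $N\le ke^\Lambda/(3m)$, then there is an $m$-space with $f_i\ge y$ for all $i$.*

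PROOF. Put $s=\max(2,S)\le m$ and $\omega=y/m$. Choose $\varphi$ with $\varphi'(f)=-(f+\omega)^{-s/2}$, and let $H$ minimize $\sum\varphi(f_i)$. Fix a unit vector $z\in H^\perp$. Apply Lemma 4.1 to $X=zx^{\mathsf T}$, and sum over the vectors $x$ of an orthonormal basis of $H$. This gives
$$\sum_i(f_i+\omega)^{-s/2}\Big(m-\frac{sf_i}{f_i+\omega}\Big)\langle v_i'',z\rangle^2\le\sum_i(f_i+\omega)^{1-s/2}\le N\,E\,Y^{1-s/2}. \tag{4.1}$$
The last inequality is trivial for $s=2$. For $s>2$, the space $H$ minimizes the middle sum, which is therefore at most its mean over a random $m$-space.

We claim that
$$y^{s/2}E\,Y^{1-s/2}\le(m/n)e^{-\Lambda}. \tag{4.2}$$
If $S\le2$, the left side is $y=(m/n)e^{-2\delta}$, and (2.4) applies. Suppose $S>2$. For $0\le r\le S$, let $Y_r$ have the distribution Beta$((m-r)/2+1,k/2)$. By Jensen's inequality,
$$\frac d{dr}\log E\,Y^{1-r/2}=\frac12E\log\frac1{Y_r}\le\frac12\log E\frac1{Y_r}=g(r).$$
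Since $EY=m/n$, integration and (2.3) give (4.2).

The factor in large parentheses in (4.1) is at least $m\omega/(f_i+\omega)$, so all the terms are nonnegative. Suppose $f_i<y$, and take $z=v_i''/|v_i''|$. The $i$-th term is then at least
$$y^{-s/2}(1+1/m)^{-s/2-1}(1-y)>y^{-s/2}k/(3n).$$
By (4.2) this forces $N>ke^\Lambda/(3m)$, a contradiction. □

## 5. A matrix inequality

Let $a_1,\dots,a_N$ be unit vectors in $R^m$, let $b_1,\dots,b_N\in R^k$, and let $w_1,\dots,w_N$ be positive numbers with sum 1. Put
$$A=\sum w_ia_ia_i^{\mathsf T},\qquad B=\sum w_ib_ib_i^{\mathsf T}.$$
Thus $\operatorname{tr}A=1$. Denote the eigenvalues of $A$ by $\alpha_1\le\dots\le\alpha_m$, and those of $B$ by $\|B\|=\beta_1\ge\dots\ge\beta_k$. On the Euclidean space of $k\times m$ matrices, the quadratic form
$$Q(X)=\operatorname{tr}(X^{\mathsf T}BX)-\operatorname{tr}(XAX^{\mathsf T})$$
has the $km$ eigenvalues $\beta_r-\alpha_l$. Let $\Delta_J\ge0$ be the largest sum of at most $J$ of them.

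**LEMMA 5.1.** *Let $s_1\ge s_2\ge\cdots$ be an infinite sequence of positive numbers, and suppose that*
$$Q(X)\le\sum_{i=1}^Ns_iw_i\langle b_i,Xa_i\rangle^2\quad\text{for all }X. \tag{5.1}$$
*Then the following hold.*

(1) $(m-j-s_{j+1})\|B\|\le1$ *for* $0\le j<m$.

(2) $(m-s_{J+1})\operatorname{tr}B\le k+\Delta_J$ *for* $J\ge0$.

(3) *If $\|B\|\le2/m$ and $|b_i|^2\le16k/m$ for all $i$, then for all $r,l$,*
$$\beta_r-\alpha_l\le\frac{16s_{j+1}}{m^2}\Big(\frac{km}{rl}\Big)^{1/2},\qquad j=\lfloor rl/2\rfloor .$$

PROOF. Let $U\subset R^k$ and $W\subset R^m$ be subspaces, with orthogonal projections $P_U,P_W$. Let $\mathcal X$ be the space of matrices $X=P_UXP_W$ such that $\langle b_i,Xa_i\rangle=0$ for all $i\le\min(j,N)$. Sum (5.1) over an orthonormal basis of $\mathcal X$. By Bessel's inequality,
$$\operatorname{tr}(Q|_{\mathcal X})\le s_{j+1}\sum_iw_i|P_Ub_i|^2|P_Wa_i|^2. \tag{5.2}$$

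(1) Let $U$ be spanned by an eigenvector for $\beta_1$. Let $W$ have dimension $m-j$ and be orthogonal to the $a_i$ with $i\le j$. The left side of (5.2) is at least $(m-j)\beta_1-1$, and the right side is at most $s_{j+1}\beta_1$.

(2) Take $U=R^k$, $W=R^m$ and $j=J$. The whole trace of $Q$ is $m\operatorname{tr}B-k$. Since $\dim\mathcal X^\perp\le J$, the trace of $Q$ on $\mathcal X^\perp$ is at most $\Delta_J$. So (5.2) gives $m\operatorname{tr}B-k-\Delta_J\le s_{J+1}\operatorname{tr}B$.

(3) We may suppose $\alpha_l<\beta_r$, so that $\alpha_l\le2/m$. Let $U$ and $W$ be spanned by eigenvectors for $\beta_1,\dots,\beta_r$ and for $\alpha_1,\dots,\alpha_l$, respectively. Then $\dim\mathcal X\ge rl/2$, so the left side of (5.2) is at least $(\beta_r-\alpha_l)rl/2$. The sum on the right is at most $r\beta_1\le2r/m$. It is also at most $(16k/m)l\alpha_l\le32kl/m^2$. Hence it is at most the geometric mean $8(rlk)^{1/2}m^{-3/2}$ of these bounds, and (3) follows. □

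## 6. A subspace near all the points

**THEOREM 6.1.** *There are absolute constants $C_1,\Lambda_0$ with the following property. Let $k\ge1$, $m\ge2$, $0<y<m/n$ and $\Lambda=\Lambda(y)\ge\Lambda_0$. If*
$$N\le km\,\Lambda^{-4}e^{\Lambda-C_1},$$
*then for any $N$ unit vectors there is an $m$-space with $f_i\ge y$ for all $i$.*

PROOF. We take $C_1=2\cdot10^4$, and $\Lambda_0\ge C_1$ sufficiently large. If $m<\Lambda^2$, then Lemma 4.2 applies. So assume $m\ge\Lambda^2$, and put
$$J=\lceil km/\Lambda^4\rceil .$$
Repeating vectors if $N<J$, we may suppose that $0\le\log(N/J)\le\Lambda-C_1$.

*The energy.* For $z>0$, let
$$h(z)=\max\big\{1,\ (J\min(z,2/k))^{1/6}\big\}.$$
This function is bounded, nondecreasing and Lipschitz. Let $w:R\to(0,\infty)$ solve $w'=w\,h(w)$ with $w(0)=1/J$, and put $\psi(z)=\int_{-\infty}^zw$. Then $\psi$ is of class $C^2$, equals $e^z/J$ for $z\le0$, and is at least $e^z/J$ everywhere. If $z>0$ and $w(z)\le2/k$, then $(Jw)'=(Jw)^{7/6}$ on $[0,z]$, whence $(Jw(z))^{-1/6}=1-z/6$. Thus
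$$w(z)\le2/k\quad\text{implies}\quad z<6. \tag{6.1}$$

Put $x_i(H)=\frac12\log(1/f_i(H))\in[0,\infty]$. Our aim is to make $x_i\le\xi$ for all $i$. For $q>0$, define
$$M(q)=\min_{H,\ \nu\in R}\Big\{\nu+\sum_i\psi(qx_i(H)-\nu)\Big\}.$$
The expression in braces is at least $\nu+\psi(-\nu)$, which tends to infinity with $|\nu|$. For bounded $\nu$, the expression tends to infinity with any $x_i$. So, for $q$ in a compact subinterval of $(0,\infty)$, the minimum can be taken over a fixed compact set on which all $x_i$ are finite. Hence it is attained, and $M$ is continuous. Taking $\nu=\log(N/J)$ and a fixed $H$ with all $x_i$ finite, we get
$$\limsup_{q\to0}M(q)\le\log(N/J)+1\le\Lambda-C_1+1.$$

*Conditions at a minimum.* For each $q$ choose a minimizing pair $(H,\nu)$, and put
$$w_i=w(qx_i-\nu),\qquad a_i=v_i'/|v_i'|,\qquad b_i=v_i''/|v_i'|.$$
Differentiation in $\nu$ gives $\sum w_i=1$. Identify $H$ with $R^m$ and $H^\perp$ with $R^k$, and use the notation of Section 5. We have
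$$e^{2x_i}=1+|b_i|^2,\qquad w_i|b_i|^2\le\|B\|. \tag{6.2}$$

For $\varphi(f)=\psi(-\frac q2\log f-\nu)$, a calculation gives
$$\varphi'(f_i)=-\frac{qw_i}{2f_i},\qquad\varphi''(f_i)=\frac{qw_i}{4f_i^2}\{2+qh(w_i)\}.$$
So Lemma 4.1 reads $Q(X)\le\sum\{2+qh(w_i)\}w_i\langle b_i,Xa_i\rangle^2$. Number the vectors so that $w_1\ge w_2\ge\cdots$. Then $w_i\le1/i$, and (5.1) holds with
$$s_i=s\,h(1/i),\qquad s=q+2.$$
In particular $s_{J+1}=s$.

Keeping $(H,\nu)$ fixed while increasing $q$, we see that the upper right derivative of $M$ at $q$ is at most $\sum w_ix_i$. By (6.2) and Jensen's inequality, this is at most $\frac12\log(1+\operatorname{tr}B)$. Suppose that $G$ is bounded and piecewise continuous, and that
$$\tfrac12\log(1+\operatorname{tr}B)\le G(q)\qquad(0<q\le q_1).$$
Then $M(q)\le\Lambda-C_1+1+\int_0^qG$ on this interval. Since $\nu\le M(q)$, it follows from (6.1) that, for $0<q\le q_1$,
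$$w_i\le2/k\quad\text{implies}\quad qx_i\le\Lambda-C_1+7+\int_0^qG. \tag{6.3}$$

*Case 1: $k<\Lambda^2$.* Here $J+2\le4m/\Lambda^2$, and $\delta\le4\Lambda^{3/2}/m$ by (2.5). Hence $(J+2)\delta\le1$. Since $\Lambda\le S\delta$, the number $q_1=S-J-2$ is positive.

For $0<q\le q_1$ we have $J+s\le S<m$. Lemma 5.1(1) with $j=J$ gives $\|B\|\le1/(m-J-s)$. As $\operatorname{tr}B\le k\|B\|$, we may take $G(q)=g(q+2+J)$.

Let $q=q_1$, and suppose $x_i>\xi$. Then $|b_i|^2>k/(m-S)$ while $\|B\|\le1/(m-S)$, so $w_i<1/k$. By (6.3) and (2.4),
$$q_1x_i\le\Lambda-C_1+7+\int_{J+2}^Sg\le q_1\xi-C_1+8<q_1\xi,$$
a contradiction.

*Case 2: $k\ge\Lambda^2$.* Now $\mu\ge\Lambda^2/2$ and $J\le2km/\Lambda^4$. From (2.2) and (2.5),
$$S/m\le6(\Lambda/\mu)^{1/2},\qquad\delta\le4\Lambda^{-1/2}\le1/2. \tag{6.4}$$
Since $\Lambda\le S\delta$, the number $q_1=S-2$ is positive. Let $0<q\le q_1$, so that $s\le S$. We first obtain rough bounds on $B$ and the $b_i$, and then use them to bound $\operatorname{tr}B$ accurately.

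For $j=\lfloor m/4\rfloor$ we have $J\min\{1/(j+1),2/k\}\le\min(4k,2m)\le8\mu$. So by (6.4),
$$s\le s_{j+1}\le S(8\mu)^{1/6}\le11m\Lambda^{-1/6}\le m/4 .$$
Lemma 5.1(1) gives $\|B\|\le2/m$. Hence, by (6.2),
$$|b_i|^2\ge k/m\quad\text{implies}\quad w_i\le2/k. \tag{6.5}$$
Apply (6.3) with the constant function $G=\frac12\log(1+2k/m)$. For every $i$ with $|b_i|^2\ge k/m$, we get
$$1+|b_i|^2\le e^{2\Lambda/q}(1+2k/m).$$
Put $q_0=\Lambda n/k$. If $q\ge q_0$, the right side is at most $(1+7k/n)(1+2k/m)\le1+16k/m$. Thus the hypotheses of Lemma 5.1(3) hold for $q_0\le q\le q_1$.

Next we bound $\Delta_J$. For $q<q_0$ we simply use
$$\Delta_J\le J\|B\|\le4k/\Lambda^4. \tag{6.6}$$
Let $q\ge q_0$. Since $2J\le km$, we have $s_{j+1}\le S\{km/(rl)\}^{1/6}$ for $j=\lfloor rl/2\rfloor$. So Lemma 5.1(3) gives
$$\beta_r-\alpha_l\le16Sm^{-2}\{km/(rl)\}^{2/3}.$$
Now $\sum_{r\le k}(k/r)^{8/9}\le9k$ and $\sum_{l\le m}(m/l)^{8/9}\le9m$. By Hölder's inequality with exponents $4$ and $4/3$,
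$$\Delta_J\le16Sm^{-2}J^{1/4}(81km)^{3/4}\le\frac{520\,Sk}{m\Lambda}. \tag{6.7}$$

By Lemma 5.1(2) and $s\le n/2$,
$$\frac12\log(1+\operatorname{tr}B)\le g(s)+\frac12\log\Big(1+\frac{\Delta_J}{n-s}\Big)\le g(q+2)+\frac{\Delta_J}n .$$
Let $G(q)$ be the last expression, with $\Delta_J$ replaced by its bound (6.6) or (6.7). By (6.4),
$$\int_0^{q_1}G-\int_2^Sg\le\frac{4kq_0}{n\Lambda^4}+\frac{520\,S^2k}{mn\Lambda}=\frac4{\Lambda^3}+520\Big(\frac Sm\Big)^2\frac\mu\Lambda\le1+520\cdot36<C_1-8.$$

Finally, let $q=q_1$, and suppose $x_i>\xi$. Then $|b_i|^2>(1-y)/y>k/m$. By (6.5), (6.3) and (2.4),
$$q_1x_i<\Lambda-1+\int_2^Sg\le q_1\xi-1+2\delta\le q_1\xi,$$
again a contradiction. □

PROOF OF THEOREM 1.1(1). Discarding the origin and moving the other points radially outward, we may suppose that all points are unit vectors. If $p_0$ is small enough, the lower bound in Lemma 2.1 shows that $y<m/n$ and $\Lambda\ge\Lambda_0$. The same lemma gives $\Lambda\le\log(1/p)$ and $e^\Lambda\ge c/(p\Lambda)$. Hence $\Lambda^{-4}e^\Lambda\ge c/\{p\log^5(1/p)\}$, and Theorem 6.1 applies. □

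*Remark.* Part (1) is false for $m=1$. Fix a small $a>0$ and let $t^2=1-a^2/n$. As $n\to\infty$, $p$ tends to $\Pr(|Z|<a)$, where $Z$ is standard normal, so (1) would apply to a number of points proportional to $n$. Take the vertices of a regular $2j$-gon on a great circle, with $j=\lceil\pi n^{1/2}/(2a)\rceil$. For every unit vector $z$, some vertex $v$ satisfies $|\langle v,z\rangle|\le\sin(\pi/2j)<an^{-1/2}$. So these $O(n^{1/2})$ points lie within $t$ of no 1-space.

## 7. Sets of given radius or diameter

Let $D(N)$ be the least $t$ such that every set of at most $N$ points in $R^n$ of diameter at most 1 lies within $t$ of an $m$-flat. Put $L=\log(N/km)$, and let $\eta$ be as in Theorem 1.1. As before, $k\ge1$ and $m\ge2$.

**THEOREM 7.1.** *Suppose that $L$ exceeds a suitable absolute constant. Define $t_-,t_+$ in the interval $((k/n)^{1/2},1)$ by*
$$\Lambda(1-t_-^2)=L-3\log L,\qquad\Lambda(1-t_+^2)=L+5\log L .$$
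*Then*
$$t_-\le R(N)\le t_+,\qquad t_-^2/(1+\eta)\le2D(N)^2\le t_+^2 .$$

PROOF. For $t=t_+$ and large $L$, we have $\Lambda^{-4}e^{\Lambda-C_1}\ge e^L$. So $R(N)\le t_+$ by Theorem 6.1. By Jung's theorem a set of diameter 1 fits in a ball of radius $2^{-1/2}$, whence $2D(N)^2\le R(N)^2$.

For $t=t_-$, Lemma 2.1 gives $p\le p_0$ and $1/p\le Ce^L/L^2$. Hence $p^{-1}\log(1/p)\le Ce^L/L$, and Theorem 1.1(2) applies for large $L$. Its set proves $R(N)\ge t_-$. The same set, scaled by $\{2(1+\eta)\}^{-1/2}$, gives the lower bound for $D(N)$. □

Since $\Lambda$ is convex and vanishes at $m/n$,
$$1\le\frac{t_+^2-k/n}{t_-^2-k/n}\le\frac{L+5\log L}{L-3\log L}.$$
Thus Theorem 7.1 determines $R(N)^2-k/n$ with relative error $O((\log L)/L)$, uniformly in $k$ and $m$. In two ranges the answer has a simple form.

**COROLLARY 7.1.** *Let $L\to\infty$.*

(1) *If $L=o(\min(k,m))$, then*
$$R(N)^2=\frac kn+(2+o(1))\Big(\frac{kmL}{n^3}\Big)^{1/2}.$$
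*If in addition $k\log N=o(mL)$, the same formula holds for $2D(N)^2$.*

(2) *If $k=o(L)$ and $L=o(n)$, then $R(N)^2\sim2L/n$ and $D(N)^2\sim L/n$.*

PROOF. For $t=t_\pm$ we have $t^2=(k+u)/n$ and $\Lambda\sim L$.

(1) By (2.2), $u=o(\mu)$. Then (2.1) gives $\Lambda\sim u^2/(4\mu)$, so $u\sim2(\mu L)^{1/2}$. The additional condition says that $\eta k=o((\mu L)^{1/2})$, so the factor $1+\eta$ does not affect the formula.

(2) By (2.2), $u=O(L)=o(m)$. Hence
$$\Lambda=-\frac m2\log\Big(1-\frac um\Big)-\frac k2\log\Big(1+\frac uk\Big)=\frac u2+o(L),$$
and $u\sim2L$. Also $\log N=L+\log(km)=o(n)$, so $\eta\to0$. □

For example, let $k=1$, $N/n\to\infty$ and $\log N=o(n)$. The least possible slab widths for the unit ball and for diameter 1 are then
$$(2+o(1))\{2\log(N/n)/n\}^{1/2}\quad\text{and}\quad(2+o(1))\{\log(N/n)/n\}^{1/2},$$
respectively. (The upper bounds in this case also follow from Jones and McPartlon (2020).) In this range, the two estimates of Frankl and Maehara are therefore asymptotically exact if and only if $\log N/\log n\to\infty$.

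Lastly, apply Theorem 6.1 with $\Lambda$ an absolute constant so large that $\Lambda\ge\Lambda_0$ and $\Lambda^{-4}e^{\Lambda-C_1}\ge1$. Then $u\le C\mu^{1/2}$ by (2.2). So for $km$ points, a bounded number of standard deviations of the beta distribution suffices.

**COROLLARY 7.2.** *For all $k\ge1$ and $m\ge2$,*
$$R(km)^2\le k/n+C(km/n^3)^{1/2}.$$
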